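# Controlling many spheres in Stokes flow by a force or a torque on one of them

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle driven through a viscous fluid displaces its neighbours, but it is not obvious how many of them it can position independently. We study this question for $N$ rigid spheres of arbitrary radii in unbounded three-dimensional Stokes flow, with exact many-body hydrodynamics and with only one sphere actuated. Under force control, the positions are locally controllable at almost every configuration, for every $N$. Moreover, any two configurations can be joined if, in each, the nearest neighbour of the driven sphere is sufficiently isolated; the remaining spheres may be densely packed. Under torque control about two or three axes, there is a sharp threshold. The generic dimension of the reachable set is $2$ for two spheres, $7$ for three, and the full $3N$ for every $N\ge4$. We also prove global force controllability for two spheres of any size ratio, and global controllability of any number of distinct tracers advected by a translating sphere or a fixed Stokeslet.

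## 1. Introduction

Optical traps and magnetic fields can apply a prescribed force or torque to a single microscopic particle. Since viscous interactions have long range, such a particle is also a tool for moving objects that do not respond to the applied field. It offers only a few scalar controls, however, whilst the dimension of the state grows with each object that is added.

Walker, Ishimoto, Gaffney & Moreau (2022) placed this problem in the setting of geometric control. For one forced sphere and one passive sphere, they reduced controllability to the non-vanishing of a determinant, which they checked numerically. They found that a torque, in contrast, confines two spheres to a two-dimensional set of states. They also established controllability for one tracer near a translating sphere and for two tracers near a fixed Stokeslet, leaving many-particle systems for future study. Shum, Zoppello, Astwood & Morandotti (2025) subsequently gave explicit manoeuvres for one active and up to two passive particles in the Stokeslet approximation (see also Zoppello, Shum & Morandotti 2024). They noted that their strategies do not readily extend to more particles.

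Results for arbitrarily many particles are available in other models. Dorsz & Glass (2022) control point vortices by a single vortex, and Mertz, Nersesyan & Rissel (2026) treat a broad class of point particles by exploiting the singularity of their pairwise interaction. In Stokes flow, Glass & Horsin (2016) and Kolumbán (2022) move a patch of fluid and a rigid body, respectively, with controls drawn from a function space. Rigid spheres pose a different problem, since their mobilities are bounded, are not pairwise additive, and are not known in closed form.

Our aim is to treat any number of spheres, of any sizes, without truncating the hydrodynamics. In §2 we state the results. In §3 we show that a forced sphere and one passive partner form a pump that can rearrange any sufficiently distant cluster. We then turn to torques, and show that the loss of controllability found for two spheres persists for three but disappears, at almost every state, for four or more. In §4 we treat any number of tracers. The general strategy of combining analyticity with asymptotics of the mobility follows work on swimmers, notably Alouges et al. (2013).

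## 2. Controllability

Consider $N\ge2$ rigid spheres with radii $a_j>0$ and centres $x_j\in\mathbb R^3$. The fluid has unit viscosity and satisfies
$$\nabla^2u=\nabla p,\qquad \nabla\cdot u=0,$$
with no slip on the spheres and decay at infinity. Sphere 1 is subject to a force $f$ or a torque $m$, and the other, *passive*, spheres are free of both. The state is $X=(x_1,\dots,x_N)$, in the connected open set
$$P=\{X:\ \delta(X)>0\},\qquad \delta(X)=\min_{j\ne k}\big(|x_j-x_k|-a_j-a_k\big).$$
Orientations do not affect the motion and are not part of the state. By linearity, the dynamics have the driftless form $\dot X=\sum_i c_i(t)g_i(X)$. The fields $g_i$ are real analytic, as we show in §3.1.

**Definition.** The *orbit* of a state is the set of states reachable from it by piecewise continuous controls, along trajectories that remain in $P$. The system is *controllable* if $P$ is a single orbit.

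Time can be rescaled and reversed, so any two states in one orbit can be joined in any prescribed time. Let $B(X)$ be the span at $X$ of the $g_i$ and all their iterated Lie brackets, and put
$$S=\{X\in P:\ \dim B(X)=3N\}.$$
We use three standard facts (Nagano 1966; Sussmann 1973; Agrachev & Sachkov 2004).

**(F1)** Each orbit is a connected immersed analytic submanifold with tangent spaces $B(X)$. In particular, the open orbits are exactly the connected components of $S$. Any two points of a connected open subset of $S$ can be joined within that subset (the Rashevskii–Chow theorem), so the system is locally controllable on $S$.

**(F2)** The dimension of $B(X)$ takes its maximal value, the *generic rank*, outside a closed set of measure zero. Indeed, a minor that is non-zero somewhere is a non-trivial analytic function on $P$.

**(F3)** If the components of an analytic map from a connected manifold to $\mathbb R^n$ are linearly independent functions, then its value and derivatives at any one point span $\mathbb R^n$. It suffices to take iterated derivatives along fields whose brackets span the tangent space.

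Note also that combinations of brackets with analytic coefficients take values in $B(X)$, and are closed under further bracketing.

**Theorem 1 (force control).** *Let $N\ge2$, let the radii be arbitrary, and let the control be a force $f\in\mathbb R^3$ on sphere 1.*

1. *There is a constant $C_*$, depending only on $N$ and the radii, such that a single open orbit contains every state $X$ with the following property: a passive centre nearest to $x_1$ is at distance at least $C_*(1+\delta(X)^{-1/2})$ from every other centre, including $x_1$.*
2. *The set $P\setminus S$ is closed in $P$ and has measure zero.*
3. *If $N=2$, then $S=P$ and the system is controllable.*

The orbit in part 1 contains all sufficiently dilute states. It also contains states in which $N-2$ of the spheres form any prescribed non-touching arrangement.

**Theorem 2 (torque control).** *Let the radii be arbitrary, and let the control be a torque on sphere 1 ranging over a fixed subspace of $\mathbb R^3$ of dimension two or three. The generic rank is*
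$$2\ \text{ if }N=2,\qquad 7\ \text{ if }N=3,\qquad 3N\ \text{ if }N\ge4.$$
*Thus $S$ is empty for $N\le3$, and is open, dense and of full measure for $N\ge4$.*

The number of controls in Theorem 2 is minimal, since one scalar control gives orbits of dimension at most one. The components of $S$ are invariant under translation. Hence, for $N\ge4$ and almost every initial state, a torque alone can reach every translate of every sufficiently nearby state.

## 3. Finite size spheres

### 3.1. Geometry and hydrodynamics

Let $\mathsf G(x)=(\mathsf I+\hat x\hat x^T)/(8\pi|x|)$ be the Oseen tensor, where $\hat x=x/|x|$. Extended rigidly into the spheres, the flow is a sum of single-layer potentials (Kim & Karrila 2005),
$$u=\sum_j u_j,\qquad u_j(x)=\int_{|y|=1}\mathsf G(x-x_j-a_jy)\,q_j(y)\,\mathrm dy.$$
We normalise each density $q_j$ to have zero mean normal component. The boundary conditions read
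$$u_j=u_j^0+R_j\sum_{k\ne j}u_k. \tag{3.1}$$
Here $u_1^0$ is the flow of the driven sphere in isolation, $u_j^0=0$ for $j>1$, and $R_jv$ is the disturbance made by a free sphere $j$ in an ambient flow $v$.

The density of $R_jv$ is $a_j\Pi[v(x_j+a_j\,\cdot)]$, where $\Pi:C^2\to L^2$ is a fixed bounded operator on the unit sphere. It annihilates rigid motions, and its values have zero resultant and moment. The velocity $\dot x_j$ is the mean of $u$ over the surface of sphere $j$, to which $R_jv$ contributes nothing.

As an equation for the densities, (3.1) has the form identity plus compact, with kernels that are analytic in the positions and radii. A solution of the homogeneous equation exerts no forces or torques, so it dissipates no energy and vanishes. The operator is therefore invertible, and the densities and velocities are analytic on $P$.

If the radii are replaced by $\varepsilon a_j$ at fixed distinct centres, the operator remains analytic at $\varepsilon=0$, where it is the identity. Iteration of (3.1) then gives the familiar convergent series of reflections (cf. Mazur & van Saarloos 1982). Away from $x_j$,
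$$R_jv(x)=\varepsilon^3a_j^3\,\mathsf T(x-x_j)E+O(\varepsilon^4),\qquad \mathsf T(d)E=-\frac52\,\frac{(d\cdot Ed)\,d}{|d|^5}, \tag{3.2}$$
where $E$ is the rate of strain of $v$ at $x_j$. Each reflection thus contributes a factor $\varepsilon^3$. All remainders are analytic and may be differentiated.

For an isolated pair under force control, put $r=x_2-x_1$ and $\rho=|r|$, and write
$$\dot x_1=\mathsf M(r)f,\qquad \dot r=-\mathsf D(r)f.$$
By (3.2) and scaling, the eigenvalues along and across $r$ are
$$\begin{aligned}
M_\parallel&=M_0-\frac{5a_2^3}{8\pi\rho^4}+O(\rho^{-5}), & M_\perp&=M_0+O(\rho^{-5}),\\
D_\parallel&=M_0-\frac1{4\pi\rho}+O(\rho^{-2}), & D_\perp&=M_0-\frac1{8\pi\rho}+O(\rho^{-2}),
\end{aligned} \tag{3.3}$$
where $M_0=1/(6\pi a_1)$. Fix $\rho_0>1$ so large that the series converge and $\mathsf D^{-1}$ is bounded for $\rho\ge\rho_0$. In this range, the path of $r$ can be prescribed at will. Far from both spheres, the flow $v$ of the pair satisfies
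$$|v(x)-\mathsf G(x-x_1)f|\le C|f|\big(|x-x_1|^{-2}+\rho^{-2}|x-x_2|^{-2}\big), \tag{3.4}$$
and the gradient of this difference satisfies the same bound with $|x-x_i|^{-3}$ in place of $|x-x_i|^{-2}$.

Any tensor $\mathsf A=A_\parallel(\rho)\hat r\hat r^T+A_\perp(\rho)(\mathsf I-\hat r\hat r^T)$ obeys
$$\partial_{r_i}(\mathsf Ae_j)-\partial_{r_j}(\mathsf Ae_i)=\kappa\,(\hat r_ie_j-\hat r_je_i),\qquad \kappa=A_\perp'-\frac{A_\parallel-A_\perp}{\rho}. \tag{3.5}$$
Let $\kappa_0$ and $\kappa_1$ be these coefficients for $\mathsf D^{-1}$ and $\mathsf M\mathsf D^{-1}$. They measure the net impulse and the net displacement produced by a small loop in $r$. From (3.3),
$$\kappa_0\sim-\frac1{4\pi M_0^2\rho^2},\qquad \kappa_1-M_0\kappa_0\sim\frac{5a_2^3}{8\pi M_0\rho^5}. \tag{3.6}$$
By analyticity, $\kappa_0$ and $\kappa_1$ are linearly independent on every subinterval of $[\rho_0,\infty)$. This is what allows the pair to pump fluid and to travel independently.

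### 3.2. Control by a force

We first show that the pair controls any sufficiently distant cluster. Write $Y=(x_3,\dots,x_N)$; when $N=2$, all terms involving $Y$ are omitted.

**Lemma 1.** *For every compact set $Q$ of non-touching configurations of spheres $3,\dots,N$, there is $R$ such that $X\in S$ whenever $|r|=\rho_0$, $Y\in Q$ and $|x_1|\ge R$.*

*Proof.* Keep the radii fixed and put $x_1=\xi/\varepsilon$. By compactness, it suffices to work near one point $(r_0,\xi_0,Y_0)$ with $|\xi_0|=1$, for small $\varepsilon>0$.

*Ambient flows.* Let $Z(v)$ be the vector field in $Y$ given by the velocities of spheres $3,\dots,N$ when they alone are placed in an ambient Stokes flow $v$. Let $G_k(\xi,f)$ be the term of degree $k$ in the Taylor series of $y\mapsto\mathsf G(y-\xi)f$ at the origin. Let $\mathcal P_k$ be the span of these polynomial flows over all $\xi\ne0$ and $f$.

We claim that the vectors $Z(v)(Y_0)$, with $v\in\mathcal P_k$ and $k\ge0$, span $\mathbb R^{3(N-2)}$. Suppose that $\lambda$ annihilates them. Regard $\lambda$ as a set of forces on the cluster, and let $w$ be the resulting flow. For large $|\xi|$, the reciprocal theorem gives
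$$f\cdot w(\xi)=\lambda\cdot Z(\mathsf G(\cdot-\xi)f)(Y_0)=0.$$
By analyticity, $w$ vanishes throughout the fluid. The spheres are then at rest, and positivity of the mobility gives $\lambda=0$. We may therefore fix $n$ such that the degrees $k\le n$ already span.

*The equations of motion.* Let $\mathcal A$ be the local ring of analytic germs in $(r,\xi,Y,\varepsilon)$ at $(r_0,\xi_0,Y_0,0)$. Let $\mathcal N$ be the $\mathcal A$-module generated by the fields
$$\partial_{\xi_i},\qquad \varepsilon^kZ(v)\quad(v\in\mathcal P_k,\ k\le n), \tag{3.7}$$
and their iterated brackets. It is closed under brackets and under differentiation in $r$, and it is finitely generated because $\mathcal A$ is Noetherian. By the choice of $n$, it contains $\varepsilon^n$ times every analytic field in the $Y$ directions.

The kernels in (3.1) that couple the pair to the cluster have the form
$$\mathsf G(y-\xi/\varepsilon)=\varepsilon\mathsf G(\varepsilon y-\xi),$$
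with $y$ bounded. The densities are thus analytic at $\varepsilon=0$, where the two groups decouple. The flow $u_1+u_2$ is a superposition of Stokeslets of total strength $f$, and $\dot Y=Z(u_1+u_2)$ holds exactly.

In the Taylor series of $u_1+u_2$, the term of degree $k$ is $\varepsilon^{k+1}$ times an element of $\mathcal P_k$ with coefficients in $\mathcal A$. This element reduces to $G_k(\xi,f)$ at $\varepsilon=0$. The remainder after degree $n$ is divisible by $\varepsilon^{n+2}$.

Now choose $f$ by feedback so that $\dot r=e_i$. The preceding observations show that the resulting fields have the form $F_i=\partial_{r_i}+\varepsilon W_i$, with $W_i\in\mathcal N$ and
$$W_i\equiv-(\mathsf M\mathsf D^{-1}e_i)\cdot\partial_\xi-V(\mathsf D^{-1}e_i)\pmod{\varepsilon\mathcal N},\qquad V(f)=\sum_{k=0}^n\varepsilon^kZ(G_k(\xi,f)).$$

*Brackets.* Let $\mathcal L$ consist of those $W\in\mathcal N$ for which some $\varepsilon^pW$ is an $\mathcal A$-linear combination of the $F_i$ and their iterated brackets. Put $\mathcal L'=\mathcal L+\varepsilon\mathcal N$. Both are modules closed under brackets. Since $[F_i,W]\equiv\partial_{r_i}W$ modulo $\varepsilon\mathcal N$, the module $\mathcal L'$ is also closed under differentiation in $r$.

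The field $\varepsilon^{-1}[F_i,F_j]$ belongs to $\mathcal L$ and is congruent to $\partial_{r_i}W_j-\partial_{r_j}W_i$. By (3.5), $\mathcal L'$ therefore contains
$$\kappa_1\,(c\times\hat r)\cdot\partial_\xi+\kappa_0\,V(c\times\hat r)\qquad(c\in\mathbb R^3).$$
If a constant covector $(p,q)$ annihilates all the coefficient vectors $(\kappa_1c\times\hat r,\ \kappa_0c\times\hat r)$ near $r_0$, then $(\kappa_1p+\kappa_0q)\times\hat r\equiv0$. Varying $\hat r$ gives $\kappa_1p+\kappa_0q\equiv0$, so $p=q=0$ by (3.6). As in (F3), the $r$-derivatives of these coefficient vectors span $\mathbb R^6$ at $r_0$. Inverting a matrix over $\mathcal A$, we obtain
$$\partial_{\xi_i},\ V(e_i)\in\mathcal L'.$$

It follows that every $\xi$-derivative of $V(e_i)$ lies in $\mathcal L'$. The $G_k$ have distinct degrees of homogeneity in $\xi$, so the polynomials $\sum_{k\le n}G_k(\xi,f)$ span $\bigoplus_{k\le n}\mathcal P_k$. By analyticity, so do their derivatives at $\xi_0$. A second matrix inversion puts every field in (3.7) in $\mathcal L'$.

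Hence $\mathcal N=\mathcal L+\varepsilon\mathcal N$, and Nakayama's lemma gives $\mathcal L=\mathcal N$. For small $\varepsilon>0$, the space $B(X)$ thus contains all $\xi$ and $Y$ directions. The $F_i$ supply the remaining three. ∎

To use Lemma 1, we must bring the pair together and carry it away without collisions. The next estimate is uniform in the gaps of the cluster. It uses the projection viewpoint of Luke (1989) and a gap inequality of the type introduced by Starovoitov (2004). Constants depend only on $N$ and the radii.

**Lemma 2.** *There are $C_0$ and $C$ with the following property. Suppose that the $C_0$-neighbourhood of $\{x_3,\dots,x_N\}$ does not meet spheres 1 and 2. Let $v$ be the flow of the isolated pair, and let $\Gamma$ be the supremum of $|\nabla v|$ on that neighbourhood. Then $\dot x_1$ and $\dot x_2$ differ from their values for the isolated pair by at most $C\Gamma$, and $|\dot x_j-v(x_j)|\le C\Gamma$ for $j\ge3$. Any gap $\eta\le1$ between two of the spheres $3,\dots,N$ satisfies $|\dot\eta|\le C\Gamma\sqrt\eta$.*

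*Proof.* Equip the solenoidal fields on $\mathbb R^3$ that decay at infinity with the inner product $\int\nabla u:\nabla\varphi$. If $\varphi$ is rigid on every sphere, its product with either $u$ or $v$ is $f\cdot\varphi(x_1)$. Thus $u$ is the orthogonal projection of $v$ onto such fields.

Cover spheres $3,\dots,N$ by balls of bounded radius whose doubles are disjoint. To do so, start from the spheres and replace two balls by one containing both whenever their doubles meet; this happens at most $N$ times. Choose $C_0$ so that the neighbourhood contains the doubles and all gaps of width at most one.

In each double there is a compactly supported solenoidal field $\varphi$ that equals $v$ minus a constant on the inner ball and has $\|\nabla\varphi\|_2\le C\Gamma$. It is obtained by a cut-off and Bogovskiĭ's solution of the divergence equation in the annulus (Galdi 2011, §III.3). Subtracting these fields from $v$ gives a field rigid on every sphere, whence
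$$\|\nabla(u-v)\|_2\le C\Gamma.$$
The velocity estimates follow by averaging over each solid sphere and using the Sobolev inequality.

For a gap $\eta\le1$, subtract from $u$ the rigid motion of one of the two spheres. The resulting field $\tilde u$ vanishes on that sphere, and its gradient has local $L^2$ norm at most $C\Gamma$. Let $U$ be the part of the gap within distance $c\sqrt\eta$ of the line of centres, for a small fixed $c$. It has thickness $O(\eta)$ and volume $O(\eta^2)$. The flux of $\tilde u$ through the coaxial cylinder of radius $s$ in the gap has magnitude $\pi s^2|\dot\eta|$. Integrating in $s$ and applying the Poincaré inequality across the gap gives
$$\eta^{3/2}|\dot\eta|\le C\int_U|\tilde u|\le C\eta\|\tilde u\|_{L^2(U)}\le C\eta^2\Gamma.\qquad∎$$

*Proof of Theorem 1.* If $N=2$, Appendix A shows that $D_\parallel$ never vanishes. An axial force therefore takes any state to one with $\rho=\rho_0$, which lies in $S$ by Lemma 1 and translation invariance. By (F1), $S=P$.

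Let $N\ge3$, and take $X$ as in part 1. Label the distinguished passive sphere as 2, and put $L=C_*(1+\delta(X)^{-1/2})$. We move the system in two stages, taking $C_*$ large. Throughout, $\Gamma/|f|$ will be small, so that Lemma 2 allows us to prescribe $r$ at unit speed with a bounded force.

*Approach.* Decrease $\rho$ to $\rho_0$ at fixed $\hat r$. For $j\ge3$, let $y_j$ be the initial value of $x_j-x_2$, and put $d_j=|y_j|\ge L$. Since sphere 2 was nearest to sphere 1, the triangle inequality gives $|y_j+\rho\hat r|\ge\rho$. Also $|y_j+\rho\hat r|\ge d_j-\rho$, so this distance is at least $(\rho+d_j)/3$.

As long as each $x_j-x_2$ remains within $d_j/10$ of $y_j$, we therefore have $|x_j-x_1|\ge(\rho+d_j)/5$. Lemma 2 and (3.4) then give
$$\Gamma\le\frac C{(\rho+L)^2},\qquad |\dot x_j-\dot x_2|\le C|\mathsf G(x_j-x_1)-\mathsf G(r)|+\frac C{\rho^2}\le C\min\Big(\frac1\rho,\frac{d_j}{\rho^2}\Big).$$
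The last bound integrates to $C(1+\log d_j)$, which is less than $d_j/10$ for large $L$. The assumption therefore persists throughout this stage, and $\int\Gamma\,\mathrm dt\le C/L$.

*Departure.* There is $c>0$, depending only on $N$, and a unit vector $e$ such that the current positions satisfy
$$|x_1+te-x_j|\ge c(t+L)\qquad(t\ge0,\ j\ge3).$$
Indeed, each $j$ excludes only a small cap of directions.

Since $\kappa_1\not\equiv0$, some closed curve in $\{|r|\ge\rho_0\}$ displaces the isolated pair by a distance $\ell>0$. Rotate this curve so that the displacement is $\ell e$, and join it to the current value of $r$ by a path traversed out and back. Let $r$ run repeatedly through this loop, whose length is bounded independently of $X$.

While the pair stays at distance at least $cL/2$ from the other centres, each circuit displaces $x_1$ by $\ell e+O(1/L)$ and each $x_j$, $j\ge3$, by $O(1/L)$. By induction, for large $L$ the pair remains at distance at least $c(n\ell+L)/2$ from those centres during the $n$th circuit. Consequently
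$$\Gamma\le C(n+L)^{-2},\qquad |\dot x_j|\le C(n+L)^{-1}\quad(j\ge3).$$

Over both stages, $\int\Gamma\,\mathrm dt\le C/L$. By Lemma 2, $\min(1,\eta)^{1/2}$ changes by at most $C/L$ for each gap $\eta$ in the cluster. For large $C_*$, all these gaps stay above $\min(1,\delta(X))/4$, so the motion continues for all time.

The centres $x_3,\dots,x_N$ move by $O(\log n)$. Their velocity differences are thus $O(n^{-2}\log n)$, which is summable. Hence, relative to $x_3$, the cluster remains in a compact set of non-touching configurations, whilst $|x_1-x_3|\to\infty$.

*Joining two states.* Apply this construction to two states with the same distinguished sphere, and choose a compact connected $Q$ containing both resulting compact sets. For large $R$, both orbits meet the set
$$\{X:\ |r|=\rho_0,\ (x_j-x_3)_{j\ge3}\in Q,\ |x_1-x_3|\ge R\}.$$
This set is connected and lies in $S$ by Lemma 1. The two orbits are therefore open and equal. Different choices of the distinguished sphere give the same orbit, as one sees from a very dilute state in which two passive spheres tie for nearest. This proves part 1, and part 2 follows from (F2). ∎

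### 3.3. Control by a torque

To leading order, a spinning sphere carries each passive particle around it at a fixed distance. Three-body interactions only deform these conserved distances. We will show that four-body interactions destroy them.

Replace the radii by $\varepsilon a_j$, which is equivalent to dilating the configuration, and write the torque as $8\pi m$. After a rotation, we may suppose that $m=e_x$ and $m=e_y$ are available. In this subsection, $j,k,l$ denote distinct passive indices, and
$$r_j=x_j-x_1,\quad \rho_j=|r_j|,\quad w_j=\rho_j^{-3},\quad d_{jk}=r_j-r_k,\quad \sigma_{jk}=d_{jk}\cdot d_{jk}.$$
We work near a configuration in which the $\rho_j$ have distinct values $\rho_j^*$ and no two $r_j$ are parallel.

The flow $u_1^0$ is exactly the rotlet $m\times r/|r|^3$. At $\varepsilon=0$ the control field is
$$h_m=\sum_jw_jL_m^j,\qquad L_m^j=(m\times r_j)\cdot\nabla_{r_j}.$$
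The rate of strain of the rotlet at $r_k$ is
$$E_k=-\tfrac32\rho_k^{-5}\big[r_k(m\times r_k)^T+(m\times r_k)r_k^T\big].$$
Since $r_k\cdot E_kr_k=0$, equation (3.2) gives $\dot x_1=O(\varepsilon^4)$. Direct calculation also yields
$$h_m\sigma_{jk}=m\cdot s_{jk},\qquad s_{jk}=2(w_k-w_j)\,r_j\times r_k, \tag{3.8}$$
$$d_{jk}\cdot E_kd_{jk}=\frac{3(\rho_j^2-\rho_k^2-\sigma_{jk})}{4\rho_k^5(w_k-w_j)}\,m\cdot s_{jk},\qquad r_j\cdot d_{jk}=\frac{\rho_j^2-\rho_k^2+\sigma_{jk}}2. \tag{3.9}$$
Finally, the rate of strain of $\mathsf T(\cdot)E_l$ at $d=d_{kl}$ is
$$E_{kl}=\frac{25}2\,\frac{(d\cdot E_ld)\,dd^T}{\sigma_{kl}^{7/2}}-\frac52\,\frac{(d\cdot E_ld)\,\mathsf I+E_ldd^T+dd^TE_l}{\sigma_{kl}^{5/2}}. \tag{3.10}$$

#### 3.3.1. Conserved quantities for two and three spheres

For the isolated pair $(1,j)$, symmetry gives $\dot x_1=\mu_j\,m\times r_j$ and $\dot r_j=\nu_j\,m\times r_j$. The coefficients depend only on $\rho_j$ and $\varepsilon$, with $\mu_j=O(\varepsilon^4)$ and $\nu_j=w_j+O(\varepsilon^3)$. Thus $\rho_j$ and $x_1-(\mu_j/\nu_j)r_j$ are conserved, as observed by Walker et al. (2022).

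For the isolated triple $(1,j,k)$, reflection in the plane of the centres reverses any torque lying in that plane. Such a torque cannot change the side lengths of the triangle. The velocity of $(\rho_j,\rho_k,\sigma_{jk})$ is therefore $m\cdot(r_j\times r_k)$ times a single analytic vector field in these three variables. By (3.8), this field is
$$2(w_k-w_j)\partial_{\sigma_{jk}}+O(\varepsilon^3).$$
The flow-box theorem, with parameter $\varepsilon$, provides an exact local first integral
$$J_{jk}=\tfrac12\rho_j^2+\varepsilon^3\Phi_{jk}(\rho_j,\rho_k,\sigma_{jk})+O(\varepsilon^4),$$
normalised to equal $\rho_j^2/2$ at a fixed value of $\sigma_{jk}$. At order $\varepsilon^3$, its conservation reads $h_m\Phi_{jk}=-a_k^3\,r_j\cdot\mathsf T(d_{jk})E_k$. Hence, by (3.9),
$$\frac{\partial\Phi_{jk}}{\partial\sigma_{jk}}=\frac{15a_k^3}{16\rho_k^5(w_k-w_j)}\Big[(\rho_j^2-\rho_k^2)^2\sigma_{jk}^{-5/2}-\sigma_{jk}^{-1/2}\Big]. \tag{3.11}$$
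The integrals $J_{jk}$ and $J_{kj}$ are independent. By (F2), the generic rank is at most $2$ for $N=2$ and at most $7$ for $N=3$, even when all three torque components are available.

#### 3.3.2. A limiting system

For general $N$, define
$$I_j=\tfrac12\rho_j^2+\sum_k\big(J_{jk}-\tfrac12\rho_j^2\big),\qquad \bar x=x_1-\sum_j\frac{\mu_j}{\nu_j}\,r_j.$$
A chain of reflections that contributes to $\dot r_j$, but occurs in no triple $(1,j,k)$, must visit two further passive spheres. With superscripts denoting the isolated pair and triples, it follows that
$$\dot r_j=\dot r_j^{(j)}+\sum_k\big(\dot r_j^{(jk)}-\dot r_j^{(j)}\big)+\varepsilon^6\sum_{k,l}a_k^3a_l^3\big[\mathsf T(d_{jk})-\mathsf T(-r_k)\big]E_{kl}+O(\varepsilon^7).$$
Similarly, for $i\in\{j,k\}$,
$$\dot r_i-\dot r_i^{(jk)}=\varepsilon^3\sum_la_l^3\,\mathsf T(d_{il})E_l+O(\varepsilon^4).$$
Using the exact conservation laws of §3.3.1, we obtain
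$$\dot I_j=\varepsilon^6\omega_m^j+O(\varepsilon^7),\qquad \dot{\bar x}=\varepsilon^6\gamma_m+O(\varepsilon^7),$$
where
$$\begin{aligned}\omega_m^j=\sum_{k,l}a_l^3\Big\{&a_k^3\,r_j\cdot\mathsf T(d_{jk})E_{kl}-a_k^3\,r_j\cdot\mathsf T(-r_k)E_{kl}\\&+\nabla_{r_j}\Phi_{jk}\cdot\mathsf T(d_{jl})E_l+\nabla_{r_k}\Phi_{jk}\cdot\mathsf T(d_{kl})E_l\Big\},\end{aligned} \tag{3.12}$$
$$\gamma_m=\sum_{j,k}a_j^3a_k^3\,\mathsf T(-r_j)E_{jk}. \tag{3.13}$$

For small $\varepsilon>0$, take as coordinates the directions $\hat r_j$, together with
$$\tilde I_j=\varepsilon^{-6}\big(I_j-\tfrac12(\rho_j^*)^2\big),\qquad \tilde x=\varepsilon^{-6}\bar x.$$
As $\varepsilon\to0$, the control fields converge locally, with all derivatives, to
$$\hat h_m=h_m+\sum_j\omega_m^j\,\partial_{\tilde I_j}+\gamma_m\cdot\partial_{\tilde x} \tag{3.14}$$
on $\Sigma\times\mathbb R^{N+2}$, where $\Sigma=\prod_j\{|r_j|=\rho_j^*\}$. The coefficients depend only on the point of $\Sigma$. A non-zero minor for (3.14) persists for small $\varepsilon$, so it suffices to bound the rank of this system from below. From now on the $\rho_j$ are constants.

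The brackets of $h_x$ and $h_y$ include, up to sign, $\sum_jw_j^nL_x^j$ and $\sum_jw_j^nL_y^j$ for odd $n$, and $\sum_jw_j^nL_z^j$ for even $n\ge2$. As the $w_j$ are distinct and positive, a Vandermonde argument shows that they span the tangent space of $\Sigma$. This device is familiar from ensemble control (Li & Khaneja 2006).

On the other hand, $[h_x,[h_x,h_y]]=-\sum_jw_j^3L_y^j$ commutes with $h_y$. The bracket
$$[\hat h_y,[\hat h_x,[\hat h_x,\hat h_y]]] \tag{3.15}$$
therefore has no component along $\Sigma$. Its other components are $K\omega^j$ and $K\gamma$, where
$$K\omega=h_yh_x(h_x\omega_y-h_y\omega_x)-h_y[h_x,h_y]\omega_x-[h_x,[h_x,h_y]]\omega_y. \tag{3.16}$$
Here the subscripts on $\omega$ specify the torque. If $\omega_m=h_m\Psi$ for a function $\Psi$, then $K\omega=[h_y,[h_x,[h_x,h_y]]]\Psi=0$.

#### 3.3.3. Establishing the rank

**Lemma 3.** *For $N\ge3$, the three components of $K\gamma$ are linearly independent functions on $\Sigma$. For $N\ge4$, they remain so when the $N-1$ functions $K\omega^j$ are adjoined.*

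*Proof.* Suppose that $K\omega=0$ on an open set, where $\omega=\sum_jc_j\omega^j+p\cdot\gamma$ with real constants $c_j$ and $p\in\mathbb R^3$. Each term is a polynomial multiplied by half-integer powers of the $\sigma_{jk}$. The identity therefore continues analytically on the connected complex manifold
$$\Sigma_{\mathbb C}=\prod_j\{r_j\in\mathbb C^3:\ r_j\cdot r_j=\rho_j^2\},$$
away from the hypersurfaces $\sigma_{jk}=0$. We compare singularities on these hypersurfaces. The choice of square roots affects each leading expression below only by an overall sign.

*The constants $c_j$ vanish if $N\ge4$.* Fix $j,k,l$, and choose a real orthonormal frame $(n,n_j,n_l)$ in which no vector has a zero Cartesian component. Put
$$r_k=\rho_kn,\qquad r_i=\rho_kn+\theta_i(n+\mathrm i\,n_i),\qquad \theta_i=\frac{\rho_i^2-\rho_k^2}{2\rho_k}\quad(i=j,l). \tag{3.17}$$
These vectors lie on the required quadrics. At this point $\sigma:=\sigma_{kl}$ and $\tau:=\sigma_{jk}$ vanish, whereas $\sigma_{jl}=2d_{jk}\cdot d_{kl}=-2\theta_j\theta_l\ne0$. Choose any remaining positions so that no other squared distance vanishes.

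The vectors $s=s_{kl}$ and $s'=s_{jk}$ are non-zero multiples of $n_j$ and $n_l$, respectively. Hence $s_xs_y\ne0$ and $(s\times s')_z\ne0$. By (3.8), $\sigma$ and $\tau$ are part of a local coordinate system.

Assign the order $a+b$ to a holomorphic multiple of $\sigma^{-a}\tau^{-b}$. Differentiation raises the order by at most one. By (3.10) and (3.11), all terms of (3.12) and (3.13) have order at most $5$, with two exceptions. These come from the first term of (3.12), for the chains of reflections $l\to k\to j$ and $j\to k\to l$. Using (3.9), and evaluating the holomorphic coefficients at (3.17), their part of order $6$ is
$$\alpha\,(m\cdot s)\,\sigma^{-7/2}\tau^{-5/2}+\alpha'\,(m\cdot s')\,\sigma^{-5/2}\tau^{-7/2},$$
where
$$\alpha=\frac{\Lambda b_j}{w_l-w_k},\qquad \alpha'=\frac{\Lambda b_l}{w_j-w_k},\qquad b_j=\frac{c_j\rho_j^5}{a_j^3},$$
$$\Lambda=\frac{375}{32}\,\frac{a_j^3a_k^3a_l^3}{\rho_j^5\rho_l^5}\,(d_{jk}\cdot d_{kl})^2(\rho_j^2-\rho_k^2)(\rho_l^2-\rho_k^2)\ne0.$$
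Only the third derivatives in (3.16) contribute at order $9$. They give
$$\tfrac52(\alpha-\alpha')\,(s\times s')_z\,(s_y\partial_\sigma+s'_y\partial_\tau)(s_x\partial_\sigma+s'_x\partial_\tau)(\sigma\tau)^{-7/2}.$$
This expression is the limit of $t^9K\omega$ when $(\sigma,\tau)$ is replaced by $(t\sigma,t\tau)$ and $t\downarrow0$, with the other coordinates fixed. It must therefore vanish. Its coefficient of $\sigma^{-11/2}\tau^{-7/2}$ shows that $\alpha=\alpha'$, that is,
$$b_j(w_j-w_k)=b_l(w_l-w_k). \tag{3.18}$$

Multiply the three cyclic versions of (3.18). The products of differences on the two sides are non-zero and opposite, so $b_jb_kb_l=0$. Then (3.18) forces all three to vanish. As the triple was arbitrary, every $c_j$ is zero.

*The vector $p$ vanishes.* We now have $\omega=p\cdot\gamma$; for $N=3$ this holds from the outset. Both $d_{jk}\cdot E_kd_{jk}$ and $r_j\cdot E_kd_{jk}$ are $h_m\sigma_{jk}$ times a polynomial in $\sigma_{jk}$. Equations (3.9), (3.10) and (3.13) therefore give
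$$\omega_m=\sum_{j,k}(p\cdot r_j)\,h_m\Psi_{jk},$$
where $\Psi_{jk}$ is $\sigma_{jk}^{-5/2}$ times a real polynomial in $\sigma_{jk}$. Its constant term $\psi_{jk}$ is a non-zero multiple of $(\rho_j^2-\rho_k^2)^3$.

Subtracting $h_m\big[\sum(p\cdot r_j)\Psi_{jk}\big]$ does not alter $K\omega$, and replaces $\omega_m$ by
$$-\sum_{j,k}\Psi_{jk}\,w_j\,m\cdot(r_j\times p).$$
Take $r_j$ and $r_k$ as in (3.17), and choose the other positions so that only $\sigma_{jk}$ vanishes. Put $s=s_{jk}$ and $v=\psi_{jk}w_jr_j+\psi_{kj}w_kr_k$. The coefficient of the leading singularity $\sigma_{jk}^{-11/2}$ in (3.16) is a non-zero multiple of
$$s_xs_y\,[s\times(v\times p)]_z=s_xs_y\,v_z\,(s\cdot p),$$
since $s\cdot v=0$.

The imaginary part of $v$ is a non-zero multiple of $n_j$, so $v_z\ne0$. The vector $s$ is a non-zero multiple of the third frame vector $n\times n_j$, so $s_xs_y\ne0$. Thus $p\cdot(n\times n_j)=0$. Admissible frames are dense, and so $p=0$. ∎

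*Proof of Theorem 2.* The brackets of $\hat h_x$ and $\hat h_y$ project onto the tangent space of $\Sigma$, which has dimension $2(N-1)$. Bracketing (3.15) with $\hat h_x$ or $\hat h_y$ differentiates its components along $h_x$ or $h_y$. By Lemma 3 and (F3), the resulting fields supply three further directions when $N=3$, and all $N+2$ further directions when $N\ge4$.

The rank of (3.14) is thus at least $2$, $7$ and $3N$ in the three cases. The same holds for the exact system at small $\varepsilon$, and hence, by dilation, at some state of the original spheres. The upper bounds of §3.3.1 and (F2) complete the proof. ∎

Exceptional states cannot in general be excluded from Theorem 2. If the passive spheres form equal pairs placed symmetrically about $x_1$, then inversion in $x_1$ preserves both the configuration and every torque. The driven sphere then never translates.

## 4. Tracers

In each tracer model of Walker et al. (2022), the position $r_k$ of a tracer relative to the source obeys
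$$\dot r_k=V_f(r_k),\qquad V_f(r)=\big[\alpha(\rho)\hat r\hat r^T+\beta(\rho)(\mathsf I-\hat r\hat r^T)\big]f.$$
For a moving source, its position is also part of the state, with $\dot x_1=f$. The coefficients are as follows.

| Model | $\alpha$ | $\beta$ | Domain |
|---|---|---|---|
| Translating unit sphere | $-1+\frac3{2\rho}-\frac1{2\rho^3}$ | $-1+\frac3{4\rho}+\frac1{4\rho^3}$ | $\rho>1$ |
| Moving Stokeslet | $-1+\frac3{2\rho}$ | $-1+\frac3{4\rho}$ | $\rho>3/2$ |
| Fixed Stokeslet | $2/\rho$ | $1/\rho$ | $\rho>0$ |

Neither coefficient vanishes on the stated domain. Differentiation gives
$$[V_e,V_f]=b(\rho)\,(e\times f)\times r,\qquad b=\frac{\alpha\beta'}\rho-\frac{\beta(\alpha-\beta)}{\rho^2}. \tag{4.1}$$
In the first two models $b\sim3/(2\rho^3)$, so this rational function is injective for large $\rho$. In the third, $b=-3/\rho^4$. Shum et al. (2025) used this distance-dependent rotation to separate the motions of two tracers. It in fact separates any number.

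**Theorem 3.** *In each of the three models, for any finite number of tracers, the rank is full at every state in which the tracers are distinct and lie in the stated domain. The system is controllable on the set of these states.*

*Proof.* Suppose first that the numbers $b_k=b(\rho_k)$ are distinct and non-zero. Rotations preserve each $b_k$, so iterated brackets of the fields (4.1) yield $\sum_kb_k^nL_m^k$ for all $m$ and all $n\ge1$. Inverting a Vandermonde matrix expresses each $L_m^k$ as a combination of brackets with analytic coefficients. By rotational equivariance, its bracket with the control field for $f$ is $-V_{m\times f}$, acting on tracer $k$ alone. These fields span all motions of that tracer, because $\alpha\beta\ne0$. The control fields then supply the motion of the source, if present.

By (F1), it remains to show that every orbit contains such a state. Orbits are connected analytic manifolds, so it suffices to show that none of the functions $b_k$ and $b_j-b_k$ vanishes identically on an orbit. A radial force changes $\rho_k$, so neither $b(\rho_k)$ nor $b'(\rho_k)$ does so.

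If $b_j=b_k$ on an orbit, differentiation along the control fields gives
$$(\alpha b')(\rho_j)\,\hat r_j=(\alpha b')(\rho_k)\,\hat r_k.$$
Thus $\hat r_j=\pm\hat r_k$, with a fixed sign, on an open part of the orbit and hence on all of it. A second differentiation gives $\beta(\rho_j)/\rho_j=\pm\beta(\rho_k)/\rho_k$, so the sign is positive.

For the fixed Stokeslet, $b$ is injective and the two tracers coincide, a contradiction. In the other models the fields are bounded and $\alpha$ vanishes on the boundary of the domain, so their flows are complete. A constant radial force then sends both tracers into the range where $b$ is injective, with the same contradiction.

The state space is connected, so controllability follows from (F1). ∎

## 5. Discussion

We have shown that, with exact hydrodynamics and at almost every state, one actuated sphere locally controls the positions of arbitrarily many others. A force does so for every $N\ge2$, and a torque about two axes does so precisely when $N\ge4$. In both proofs the finite size of the passive particles is put to use. Under a force, the flow reflected by one partner separates pumping from travel through (3.6). Under a torque, a tracer could never change its distance from the rotor, and it is a four-body interaction that removes the last conserved quantities.

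Several questions remain. For $N\ge3$, we have not proved that the orbit in Theorem 1 is all of $P$. That would require showing, in particular, that a driven sphere can always be freed from a tight cluster. For torques, we have not determined whether $S$ is connected. Nor do our arguments provide efficient controls: they use brackets of high order and interactions that decay rapidly with distance, so the cost of a manoeuvre, and its growth with $N$, call for separate study.

## Appendix A. The relative axial mobility of two spheres

We prove that $D_\parallel\ne0$ for all radii and all positive gaps. If it vanished, the spheres could translate together along their axis with no force on sphere 2. By symmetry of the resistance matrix, the total force would then vanish when sphere 2 translates with unit speed and sphere 1 is fixed. The latter flow would be $O(|x|^{-2})$ at infinity. We show that it is not.

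Use bispherical coordinates $(\zeta,\mu)$, with axial and radial positions
$$z=\frac{c\sinh\zeta}{\cosh\zeta-\mu},\qquad \varpi=\frac{c\sqrt{1-\mu^2}}{\cosh\zeta-\mu}.$$
The spheres are $\zeta=\zeta_1<0$ and $\zeta=\zeta_2>0$. The stream function has the expansion (Stimson & Jeffery 1926)
$$\psi=\tfrac12\varpi^2\sqrt{2(\cosh\zeta-\mu)}\,\sum_{n\ge1}H_n(\zeta)P_n'(\mu),$$
where $P_n$ is the Legendre polynomial and $H_n$ is a combination of $e^{\pm p\zeta}$ and $e^{\pm q\zeta}$, with $p=n-\frac12$ and $q=n+\frac32$. By the generating function of the $P_n$, unit translation has coefficients
$$\frac{e^{-p|\zeta|}}{2p}-\frac{e^{-q|\zeta|}}{2q}.$$
These are positive and strictly decreasing for $\zeta>0$. The no-slip conditions therefore give
$$H_n(\zeta_1)=H_n'(\zeta_1)=0,\qquad H_n(\zeta_2)>0>H_n'(\zeta_2).$$

Put $t=\zeta-\zeta_1$ and $\phi(t)=q^{-1}\sinh qt-p^{-1}\sinh pt$. The conditions at $\zeta_1$ imply that $H_n=A\phi+B\phi'$ for constants $A$ and $B$.

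For $t>0$, both $\phi$ and $\phi'$ are positive, and so is $W=\phi'^2-\phi\phi''$. Indeed, $W$ is positive for small $t$, and a zero would give a non-trivial combination of $\phi$ and $\phi'$ with two double zeros. This is impossible, since by Rolle's theorem a combination of four real exponentials has at most three zeros, counted with multiplicity.

At $\zeta_2$ we have $BW=H_n\phi'-H_n'\phi>0$, so $B>0$. The function $H_n/\phi'=A\phi/\phi'+B$ is monotone, tends to $B$ at $\zeta_1$, and is positive at $\zeta_2$. Hence every $H_n$ is positive on $(\zeta_1,\zeta_2]$.

On the outer part of the axis, where $\mu=1$, the velocity $2\psi/\varpi^2$ is thus at least $\sqrt{2(\cosh\zeta-1)}\,H_1(\zeta)$. As $|z|\to\infty$, this bound is asymptotic to $2cH_1(0)/|z|$, which contradicts decay of order $|x|^{-2}$. ∎
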